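# Finding Stationary Points in Fixed Dimension via Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many noisy queries are needed to find an $\epsilon$-stationary point of a smooth nonconvex function of a fixed number $d$ of parameters. We determine exactly the dimensions in which finding such a point is, up to logarithms, no harder than checking one. With noisy gradients these are $d\le3$, where the cost is $\epsilon^{-2}$. With noisy function values they are $d\le8$, where the cost is $\epsilon^{-4}$. In every higher dimension the cost is polynomially larger. We also prove that the classical rates are optimal up to constants: $\epsilon^{-4}$ for gradients when $d\ge12$, and $\epsilon^{-6}$ for values when $d\ge20$. The lower bounds hold for all randomized algorithms, under additive Gaussian noise.

## 1. Introduction

Training a model or a controller usually means minimizing an objective $f$ that is nonconvex and can only be measured with noise. A global minimum is out of reach, so one asks for an *$\epsilon$-stationary point*, a point $x$ with $\|\nabla f(x)\|\le\epsilon$.

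Checking a proposed point means estimating its gradient to accuracy of order $\epsilon$. This takes order
$$\epsilon^{-2}\text{ noisy gradients}\qquad\text{or}\qquad\epsilon^{-4}\text{ noisy values.}\tag{1}$$
Gradient descent makes such an estimate at $\epsilon^{-2}$ successive points, for a total of
$$\epsilon^{-4}\text{ noisy gradients}\qquad\text{or}\qquad\epsilon^{-6}\text{ noisy values.}\tag{2}$$

The first rate in (2) is often called optimal, on the strength of the lower bound of Arjevani et al. (2023). That bound needs a dimension that grows as $\epsilon$ shrinks, so it does not apply to any fixed model in the limit of high accuracy. For the second rate we know of no matching lower bound. Where the truth lies between (1) and (2), for a fixed number of parameters, has remained open.

Our starting point is the idea behind the line search of Baxter and Bartlett (2000). They bracket an optimum using gradient estimates, because a comparison of noisy values becomes less reliable as the two points approach each other, whereas a test based on gradients does not. We apply this at all distances at once. To compare two points at distance $r$ with tolerance $\gamma$ costs about $r^2/\gamma^2$ gradients, against $1/\gamma^2$ values. With gradients, a fine grid on a whole surface can therefore be examined for about the price of a single check.

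The first contribution of this paper is a pair of algorithms built on such comparisons. BRACKET uses gradients and attains (1), up to logarithms, for $d\le3$. DESCEND uses values and does the same for $d\le8$.

The second contribution is a lower bound showing that neither range can be extended, and that (2) is optimal from dimensions 12 and 20 respectively. The hard objective is generated by a hidden, rapidly mixing random process. The analysis credits each query to earlier parts of that process with summable weights, in the manner of an eligibility trace.

Finally, we give explicit lower-bound exponents for the dimensions in between. We do not determine the exact exponents there.

## 2. Related Work

Finite-difference stochastic approximation goes back to Kiefer and Wolfowitz (1952). For the rates (2), see Ghadimi and Lan (2013) and Akhavan et al. (2024). Lower bounds in high dimension were given by Carmon et al. (2020) for exact oracles and by Arjevani et al. (2023) for noisy gradients.

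The fixed-dimension problem with an *exact* oracle was introduced by Vavasis (1993), whose lower bound hides a long descending valley. Bubeck and Mikulincer (2020) proposed trapping the gradient flow in shrinking boxes. Chewi et al. (2023) solved dimension one and Hollender and Zampetakis (2023) solved dimension two. Both papers ask for the complexity in every fixed dimension. Gradient descent has recently been shown optimal for $d\ge7$ (arXiv:2612.39689; see also arXiv:2612.42959).

A lower bound for exact oracles cannot simply be multiplied by (1). The walls of a deep valley are much steeper than $\epsilon$, so they can be followed with far fewer samples per step than a check requires. A construction for noisy oracles must control the strength of each signal as well as its location.

Several of our ingredients are borrowed. The invariant and the parallel cuts in BRACKET are those of Hollender and Zampetakis. The random warm start in DESCEND is due to Aldous (1983). Change of measure at a stopping time is standard in bandit theory (Kaufmann et al., 2016). We have not compared our geometric constructions in detail with those of the two recent preprints, and claim no priority for nested valleys or for searching sublevel sets. Our claims concern the noisy problems.

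## 3. The Mathematical Framework

Norms are Euclidean unless marked otherwise. Write $D^0f=f$ and $D^1f=\nabla f$.

**Assumption 1.** *The function $f:\mathbb R^d\to\mathbb R$ has a 1-Lipschitz gradient, and $f(0)-\inf f\le1$.*

**Assumption 2.** *An oracle of order $k\in\{0,1\}$ answers a query $x$ with $D^kf(x)+\xi$. Given the query, $\xi$ is independent of the past, $\mathbf E\xi=0$, and $\mathbf E\|\xi\|^2\le1$.*

Let $T_k(d,\epsilon)$ be the smallest query budget with which a randomized algorithm finds an $\epsilon$-stationary point with probability at least $2/3$, for every such function and oracle. It is nondecreasing in $d$, since a function may ignore some coordinates.

Throughout, $d$ is fixed and $\epsilon\to0$. The positive constants $c,C,\delta$ do not depend on $\epsilon$ and may change from line to line. The notation $\tilde O$ hides powers of $\log(1/\epsilon)$.

## 4. Gradient Descent on $f$

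We first record the range within which $T_k$ must lie.

**Theorem 1.** *For all $d\ge1$,*
$$c\,\epsilon^{-(4-2k)}\le T_k(d,\epsilon)\le C\,\epsilon^{-(6-2k)}.$$

*Proof.* A gradient estimate $G$ with mean squared error at most $\epsilon^2/9$ costs $O(\epsilon^{-(4-2k)})$ queries. For $k=0$, use averaged finite differences of width $c\epsilon$. Smoothness gives
$$f(x-G)\le f(x)-\tfrac12\|\nabla f(x)\|^2+\tfrac12\|G-\nabla f(x)\|^2.$$
A uniformly chosen iterate among the first $\lceil9/\epsilon^2\rceil$ therefore has $\mathbf E\|\nabla f\|^2\le\epsilon^2/3$. Markov's inequality gives the upper bound.

For the lower bound, let $\phi(0)=0$ and let $\phi'(x)$ be $x$ clipped to $[-2\epsilon,2\epsilon]$. The functions $\phi(x\pm2\epsilon)$ have disjoint sets of $\epsilon$-stationary points. Their values differ by at most $8\epsilon^2$ and their derivatives by at most $4\epsilon$. Under Gaussian noise each query contributes $O(\epsilon^{4-2k})$ to the relative entropy between the two transcripts, and Pinsker's inequality finishes the proof. ∎

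## 5. Bracketing with Gradient Estimates

In this section and the next, put $N=25/\epsilon^2$ and replace $f(x)$ by $Nf(x/\sqrt N)$. The gradient is still 1-Lipschitz, $f(0)-\inf f\le N$, and the noise variance is at most $N^{2-k}$. The goal is now $\|\nabla f\|\le5$.

Each estimate below is a median of $O(\log N)$ repetitions, so that it fails with probability at most $N^{-C}$. The algorithms are cut off at their stated budgets. By a union bound, we may analyze them on the event that no estimate fails.

**Lemma 1.** *Let $\|x-x'\|\le r$ and $0<\gamma\le N$. Then $f(x')-f(x)$ can be estimated to within $\gamma$ from $\tilde O(1+Nr^2/\gamma^2)$ gradients, or from $\tilde O(N^2/\gamma^2)$ values.*

*Proof.* Query gradients at $n=\lceil16Nr^2/\gamma^2\rceil$ equally spaced points of the segment, and average their inner products with $x'-x$. The Riemann-sum error is at most $r^2/n\le\gamma/2$. The variance is at most $Nr^2/n\le\gamma^2/16$. So the estimate succeeds with probability at least $3/4$, and we take a median. The claim for values follows from Chebyshev's inequality in the same way. ∎

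BRACKET keeps a cube $Q$, a point $x\in Q$ and a slope $s$ such that
$$f(z)>f(x)-s\|z-x\|\qquad\text{for all }z\in\partial Q.\tag{3}$$

> **Algorithm 1: BRACKET**
>
> **Given:** a gradient oracle, and the least $n$ with $4N\sqrt d\,(3/4)^n\le1$.
>
> Set $Q=[-2N,2N]^d$, $x=0$, $s=1$. Repeat the following $n$ times and return $x$.
>
> 1. Let $r$ be the side of $Q$ and $\gamma=r/(16n)$. Let $p\ge0$ be the least integer for which $w=r2^{-p}$ satisfies $dw^2(1+8/r)\le8\gamma$.
> 2. Slice $Q$ at one quarter and three quarters of each coordinate. Put a grid of spacing $w$ on each slice.
> 3. At every grid point $z$, compute an estimate $F(z)$ of $f(z)-f(x)$ to within $\gamma$. Put $F(x)=0$.
> 4. The *candidates* are $x$ and the grid points with $F(z)+\gamma+s\|z-x\|\le0$. Let $x'$ be a candidate minimizing $F$.
> 5. In each coordinate, remove the end quarter of $Q$ farther from $x'$. Set $x\leftarrow x'$ and $s\leftarrow s+1/n$.

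**Theorem 2.** $T_1(d,\epsilon)=\tilde O\big(\epsilon^{-\max(2,\,d-1)}\big)$.

*Proof.* Condition (3) holds initially, and $s\le2$ throughout. Suppose (3) holds at the start of a round. The choice of candidates gives
$$f(x')+s\|x'-x\|\le f(x).\tag{4}$$
By the triangle inequality, (3) continues to hold on the old boundary with $x'$ in place of $x$.

Every grid point $z$ satisfies
$$f(z)+s\|z-x'\|\ge f(x')-2\gamma.\tag{5}$$
For a candidate this holds because $x'$ minimizes $F$. Any other grid point has $f(z)>f(x)-s\|z-x\|-2\gamma$, and (4) applies.

Now let $z$ lie on a new face, so that $\|z-x'\|\ge r/4$. Round its coordinates at random to get a neighboring grid point $Z$ with $\mathbf EZ=z$ and $v=\mathbf E\|Z-z\|^2\le dw^2/4$. Then
$$\mathbf Ef(Z)\le f(z)+v/2,\qquad\mathbf E\|Z-x'\|\le\|z-x'\|+2v/r.$$
Averaging (5) gives $f(z)+s\|z-x'\|\ge f(x')-3\gamma$. Since $3\gamma<\|z-x'\|/n$, the increase in $s$ restores (3).

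At the end $Q$ has diameter at most 1, and (3) forces $x$ to be interior. If $\nabla f(x)\ne0$, the ray from $x$ along $-\nabla f(x)$ meets $\partial Q$ at a distance $u\in(0,1]$. Smoothness and (3) give $-su<-u\|\nabla f(x)\|+u^2/2$, so $\|\nabla f(x)\|<5/2$.

It remains to implement step 3. Compare the corners of each slice with $x$. Then, for $i=1,\dots,p$, compare each point of the grid of spacing $r2^{-i}$ with a nearest point of the preceding grid. Use tolerance $\gamma/(p+1)$ and add up the differences.

By Lemma 1, level $i$ makes $O(2^{i(d-1)})$ comparisons costing $\tilde O(1+N4^{-i})$ each. Since $r\ge1/\sqrt d$ in every round, $4^p=O(1+r^2/\gamma)=\tilde O(N)$. The cost of a round is therefore
$$\tilde O\Big(N\sum_{i\le p}2^{i(d-3)}\Big)=\tilde O\big(N^{\max(1,(d-1)/2)}\big).\qquad∎$$

Halving the spacing multiplies the number of comparisons by $2^{d-1}$ and divides the price of each by four. The two effects cancel at $d=3$.

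## 6. Searching with Value Estimates

With values, distant points are as cheap to compare as near ones, which favors random sampling. After sampling, the set of points better than the best sample has small volume. After a little further descent, every remaining better point has a large neighborhood inside that set. Few grid cells then contain better points, and they can be explored one by one.

DESCEND is recursive. Put $G_i=(4d)^i$, and let $n$ be least with $G_n>N$. Define
$$s_i=2-\frac in,\qquad\gamma_i=\frac{G_{i-1}}5,\qquad w_i=\frac{\sqrt{G_{i-1}}}{20\sqrt d}.$$
A call at level $i$ receives a set $\Omega$ and a point $x\in\Omega$ with the following property:

$(\ast)$ if $z\in\Omega$ and $f(z)+s_i\|z-x\|\le f(x)$, then $\Omega$ contains the closed ball of radius $w_{i+1}$ about $z$.

The call either halts the whole search at a point with $\|\nabla f\|\le5$, or returns $x'\in\Omega$ with
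$$f(x')+s_i\|x'-x\|\le f(x)-G_i.\tag{6}$$

At level 0, repeat the following $\lceil1/w_1\rceil$ times. Estimate the gradient to within $1/2$. Halt if the estimate has norm at most 4, and otherwise move a distance $w_1$ against it. Each move lowers $f$ by at least $3w_1$. Hence (6) holds, and $(\ast)$ keeps the iterates in $\Omega$. The cost is $\tilde O(N^2)$.

At level $i\ge1$, write
$$\gamma=\gamma_i,\qquad w=w_i,\qquad r=nG_i,\qquad g(z)=f(z)+s_{i-1}\|z-x\|.$$
Values of $g$ are estimated to within $\gamma/4$. To *improve* a point $y$ using a finite set $S$, replace it by the apparent minimizer in $S$ if that looks better by at least $\gamma/2$. The result $y'$ satisfies $g(y')\le g(y)$ and $g(y')\le\min_Sg+\gamma$. *Cells* are the closed cubes of a grid of spacing $w$.

> **Algorithm 2: DESCEND$_i(x,\Omega)$, for $i\ge1$**
>
> **Given:** a value oracle, and $x,\Omega$ satisfying $(\ast)$.
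>
> 1. Draw $P=\lceil(r/w)^{d/2}\rceil$ uniform points from the ball of radius $2r$ about $x$. Improve $x$ using those that lie in $\Omega$, obtaining $x_1$.
> 2. Set $x_2=\mathrm{DESCEND}_{i-1}(x_1,\Omega)$.
> 3. Call a cell *open* if it has a corner $v$, its *witness*, for which the estimate of $g(v)-g(x_2)$ is at most $3\gamma/2$. Test a cell containing $x_2$, and keep testing all cells that touch an open cell already found. If a witness is at distance at least $r$ from $x$, return it.
> 4. Otherwise let $\Omega'$ be the union of the tested cells. Improve $x_2$ using their corners, obtaining $x_3$. Call $\mathrm{DESCEND}_{i-1}(x_3,\Omega')$.

**Theorem 3.** $T_0(d,\epsilon)=\tilde O\big(\epsilon^{-\max(4,\,d/2)}\big)$.

*Proof.* Since $dw^2+2\sqrt d\,w\le\gamma$, smoothness gives two facts. First, by random rounding, each cell has a corner within $\gamma$ of the minimum of $g$ on the cell. So a tested cell that meets $\{g\le g(x_2)\}$ is open. Second, for every $v$ we have $g\le g(v)+\gamma$ on the downhill half of the ball of radius $w$ about $v$.

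We prove correctness by induction on $i$. The call in step 2 satisfies $(\ast)$, by the triangle inequality, $g(x_1)\le f(x)$ and $s_{i-1}\ge s_i$. If it returns, then $g(x_2)\le g(x_1)-5\gamma$. Every witness $v$ therefore has
$$g(v)\le g(x_1)-3\gamma\le f(x).\tag{7}$$
Each tested cell lies within $2\sqrt d\,w=w_{i+1}$ of $x_2$ or of an earlier witness. By $(\ast)$ and induction along the search, all tested cells lie in $\Omega$. A witness at distance at least $r$ from $x$ satisfies (6), since $(s_{i-1}-s_i)r=G_i$.

Consider step 4. If $z\in\Omega'$ and $f(z)+s_{i-1}\|z-x_3\|\le f(x_3)$, then $g(z)\le g(x_3)\le g(x_2)$. So $z$ lies in an open cell, and all the cells touching that cell belong to $\Omega'$. This is $(\ast)$ for the new call. That call cannot return, because it would lower $g$ by $5\gamma$ within $\Omega'$, whereas $g(x_3)\le\min_{\Omega'}g+2\gamma$. Hence it halts successfully.

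Next we count open cells. Let $\mathcal L$ be the part of $\Omega$ in the sampling ball on which $g<g(x_1)-\gamma$. It contains no sample. The sublevel sets of $g$ in this region are nested, and with high probability the smallest closed one of volume at least $Cr^d\log N/P$, if there is one, contains a sample. So $\mathcal L$ has volume $\tilde O(r^d/P)$.

By (7), the downhill half-ball of each witness lies in $\mathcal L$, and these half-balls have bounded overlap. There are thus $\tilde O((r/w)^d/P)=\tilde O(P)$ open cells. Excluding recursion, a call costs
$$\tilde O(PN^2/\gamma^2)=\tilde O\big(N^2G_i^{d/4-2}\big).$$

Finally, run $\mathrm{DESCEND}_n(0,\mathbb R^d)$. It cannot return, as $G_n>N$, so it halts successfully. A call that returns makes at most one recursive call, and the calls that never return form a single chain. There are therefore $O(n^2)$ calls, and the total cost is $\tilde O(N^{\max(2,d/4)})$. ∎

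## 7. Crediting Queries to Checkpoints

We turn to lower bounds. Let $f$ be built from finitely many independent random variables. A *checkpoint* is a $\sigma$-field $\mathcal F_j$ generated by some of them. For $j=1,\dots,J$, define
$$\psi_j(x)=\mathbf E\Big[\big\|D^kf(x)-\mathbf E[D^kf(x)\mid\mathcal F_j]\big\|^2\Bigm|\mathcal F_j\Big].$$
This measures what a query at $x$ could teach an algorithm that already knew $\mathcal F_j$.

**Theorem 4.** *Suppose the oracle adds independent Gaussian noise of variance $v$ to each coordinate. Let $Z$ be a set determined by $f$. Suppose that, for every $x$ and every outcome,*
$$\sum_{j=1}^J\psi_j(x)\le\Lambda,\qquad\Pr(x\in Z\mid\mathcal F_j)\le\tfrac1{12}\quad\text{for all }j.$$
*If an algorithm makes $T$ queries and outputs a point of $Z$ with probability at least $2/3$, then $T\ge vJ/(12\Lambda)$.*

*Proof.* Let $x_1,\dots,x_T$ be the queries, and put $Y_j=\sum_n\psi_j(x_n)$. Fix $j$. Abort the algorithm just before any query that would take this sum above $v/4$.

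Let $\mathbb P$ be the joint law of the instance and this truncated run. Let $\mathbb Q$ be the same law when the answers have mean $\mathbf E[D^kf(x)\mid\mathcal F_j]$ instead. Under $\mathbb Q$ the run is independent of $f$ given $\mathcal F_j$, so it succeeds with probability at most $1/12$. The same independence and the chain rule give
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\frac1{2v}\,\mathbf E_{\mathbb Q}\sum_n\psi_j(x_n)\le\frac18.$$
By Pinsker's inequality, the truncated run succeeds under $\mathbb P$ with probability at most $1/12+1/4=1/3$.

The original algorithm therefore has $Y_j>v/4$ with probability at least $1/3$, so $\mathbf EY_j\ge v/12$. Sum over $j$ and use $\sum_jY_j\le\Lambda T$. ∎

The proof adds up the same weights in two orders: forward from each checkpoint and backward from each query. The eligibility trace of Baxter and Bartlett (2000) makes this exchange with geometric weights. Here the weights will be summable because the hidden process mixes.

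## 8. Constructing a Hard Objective

**Theorem 5.** *Let $m=d-1\ge3$ and $k\in\{0,1\}$. Choose $\theta,\lambda,\rho\in(0,1)$ with $\lambda\ne\theta$ and $\frac12<\rho\theta<\lambda<\rho$. Put*
$$\mu=\max(\lambda,\theta),\qquad a=\frac{1-\mu}{1-\theta},\qquad E=2+\theta-\mu+(m-2k)\rho\theta.$$
*If*
$$a\theta+2-k+\frac m2<m\rho\theta,\qquad a\theta+E<m\lambda,\qquad a+E<m\rho,\tag{8}$$
*then $T_k(d,\epsilon)\ge c\,\epsilon^{-(4-2k)-2a}$, even for additive Gaussian noise.*

Write points as $(t,y)\in\mathbb R\times\mathbb R^m$, and call $t$ time. In the region that matters, the objective is $t-h(t,y)$: a rising plane with a descending channel cut into it.

From time to time the channel opens into a wide *room*. The floor of a room rises like the plane, and contains a smaller independent copy of the whole construction. The channel leaves the room wherever that copy ends. The first inequality in (8) hides this exit. The other two hide the nearby and the distant rooms.

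### 8.1 Wells and Rooms

For $H\ge1$ and $z\in\mathbb R^m$, put $u=\|z\|^2/H$ and define the *well*
$$W(H,z)=H(1-u)_+^2,\qquad\partial_HW=(1-u^2)_+,\qquad\nabla_zW=-4(1-u)_+z.$$
Its second derivatives in $(H,z)$ are uniformly bounded almost everywhere. Moreover,
$$\partial_HW\ge\tfrac34\ \text{ if }\|z\|^2\le\tfrac12,\qquad\partial_HW\le\|\nabla_zW\|\ \text{ otherwise.}\tag{9}$$

For $A\ge1$, let $\omega(\|z\|)=W(A,z)-W(1,z)$. This profile decreases from $A-1$ to zero on $[0,\sqrt A]$, with $|\omega'(\zeta)|\le4\zeta$ and bounded second derivative. The room with floor radius $r$ is
$$V(r,z)=\omega(\zeta),\qquad\zeta=\frac{(\|z\|-r)_+}{1+r/\sqrt A}.$$
It is constant for $\|z\|\le r$ and vanishes for $\|z\|\ge\sqrt A+2r$. Differentiation gives
$$0\le\partial_rV\le2\|\nabla_zV\|\le\frac{8A}{\sqrt A+r}.\tag{10}$$

The second derivatives of $V$ in $(r,z)$ are also uniformly bounded. Indeed, where $0<\zeta<\sqrt A$, the first and second derivatives of $\zeta$ in $(r,\|z\|)$ are $O(1)$ and $O(A^{-1/2})$, and the tangential curvature of $V$ is at most $|\omega'(\zeta)|/\|z\|\le4$.

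### 8.2 Blocks

For $N\ge1$ and $1\le H\le4N$ we define a random function $h$ on $[0,N]\times\mathbb R^m$, the *block* of length $N$ and initial depth $H$. Put
$$R=N^\rho,\quad N'=N^\theta,\quad R'=N^{\rho\theta},\quad\ell=\tfrac12N^\lambda,\quad\kappa=\sqrt m+3.$$
The block has $K$ stages, each of duration $S$, where
$$S=2\ell+N'+2R'+1,\qquad K=\lfloor(N-R)/S\rfloor.$$
If $N$ is below a large constant $N_*$, set $K=0$ instead. For $N\ge N_*$ we have $\sqrt N\le R'\le\ell\le R$.

In each phase below, $\alpha$ denotes $3\tau^2-2\tau^3$, where $\tau\in[0,1]$ is the fraction of the phase that has elapsed. To *travel* from $p$ to $q$ means to set
$$h(t,y)=W\big(H+2t,\ y-(1-\alpha)p-\alpha q\big).$$
To *wait* is to travel with $p=q$. The block starts at position 0.

Let $\xi_i$ be uniform on $[-\ell,\ell]^m$ and $U_i$ uniform on $[0,\ell]$, all independent. Obtain $c_i$ by folding each coordinate of $\xi_1+\dots+\xi_i$ into $[-R,R]$ by repeated reflection. With $z=y-c_i$, stage $i$ proceeds as follows.

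1. **Arrive.** Travel to $c_i$ in time $\ell$, then wait for time $U_i$.
2. **Split** (time 1). Set $h=W(A,z)-W(1,z)+W(B,z)$. Here $A$ starts at the current value of $H+2t$, $B$ starts at 1, and $\dot A=2(1-\alpha)$, $\dot B=2\alpha$. Afterwards $A$ is constant and $\dot B=2$. Thus $A+B-1=H+2t$ at all times.
3. **Open** (time $R'$). Set $h=V(\alpha\kappa R',z)+W(B,z)$.
4. **Recurse** (time $N'$). Set $h=V(\kappa R',z)+h_i(t-t_i,z)$, where $t_i$ is the start of this phase. Here $h_i$ is an independent block of length $N'$ and initial depth $2+2R'$, the current value of $B$. Let $e_i$ be its final position.
5. **Close** (time $R'$). Set
$$h=(1-\alpha)\big[V(\kappa R',z)+W(B,z-e_i)\big]+\alpha W(A+B-1,z-e_i).$$
6. **Rest.** Wait at $c_i+e_i$ for time $\ell-U_i$.

The time remaining after stage $K$ is at least $R$. Use it to travel to an independent uniform point $e\in[-R,R]^m$, the *exit*. We count this as stage $K+1$.

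**Lemma 2.** *The following hold for every outcome, with constants independent of $N$ and $H$.*

*(i) The gradient of $h$ is $C$-Lipschitz, $0\le h\le H+2t$, and $h=0$ for $\|y\|\ge\kappa R$. The function $h$ agrees to first order with $W(H+2t,y)$ at $t=0$ and with $W(H+2t,y-e)$ at $t=N$.*

*(ii) $\|\nabla(t-h)\|\ge c$ everywhere.*

*(iii) If $N\ge N_*$, then $\int\|D^kh(t,y)\|^2\,dy\le CN^2(R')^{m-2k}$ for every $t$.*

*Proof.* We use induction on the recursion.

(i) Every well has depth at most $6N$ and radius at most $3\sqrt N$. The bounds on $h$ and on its support follow, provided $N_*$ is large. In particular, $h_i$ and both wells of the closing phase are supported on the floor $\|z\|\le\kappa R'$, where $V$ is constant. So second derivatives from different levels never add.

Consecutive phases agree to first order. Positions and floor radii change with bounded speed and with acceleration $O(N^{-1/2})$, while all spatial gradients are $O(\sqrt N)$. During closing, $\dot\alpha=O(N^{-1/2})$ and $\ddot\alpha=O(1/N)$. The chain rule now bounds all second derivatives.

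(ii) It suffices to show that at each point
$$\partial_th\le C\|\nabla_yh\|\qquad\text{or}\qquad\partial_th\ge\tfrac54-C\|\nabla_yh\|,\tag{11}$$
since then $|1-\partial_th|\ge1/8$ wherever $\|\nabla_yh\|\le1/(8C)$.

During travel, (11) follows from (9) and the bounded speed. During splitting, $\dot A+\dot B=2$, and $\|\nabla_yh\|$ is at least each of $\|\nabla_zW(A,z)\|$ and $\|\nabla_zW(B,z)\|$, so (9) applies again. During opening, the two spatial gradients point the same way, and we use (9) and (10). During recursion, (11) is inherited on the floor, and $\partial_th=0$ elsewhere.

During closing, $\dot\alpha$ multiplies
$$W(A+B-1,z-e_i)-W(B,z-e_i)-V(\kappa R',z).$$
This is nonpositive, because $\partial_HW\le1$ and $V=A-1$ on the support of the wells. It is at least $-1/4$ when $\|z-e_i\|^2\le1/2$, because $W(H,z)=H-2\|z\|^2+\|z\|^4/H$ on its support. Since $0\le\dot\alpha\le1$, applying (9) to the remaining terms gives (11).

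(iii) A well, moving or not, has $\|D^kW\|^2\le CN^{2-k}$ on a ball of radius $3\sqrt N$. Its integral is thus at most $CM$, where
$$M:=N^{2-k+m/2}\le N^2(R')^{m-2k}.\tag{12}$$
By (10), a room contributes at most $CN^2(\sqrt A+r)^{m-2k}$. The $\dot\alpha$ term in closing is $O(N/R')$ on a ball of radius $O(R')$, and obeys the same bound.

Likewise, the wells and rooms of a nested block of length $N^{\theta^j}$ have $L^2$ norm at most $CN^{\theta^j}(R')^{m/2-k}$. These lengths sum to $O(N)$, so the triangle inequality completes the proof. ∎

### 8.3 The Total Credit of a Query

A block with $K=0$ has one checkpoint, the trivial $\sigma$-field. Otherwise it has a checkpoint $(i,j)$ for each $i\le K$ and each checkpoint $j$ of $h_i$. This checkpoint reveals $\xi_1,\dots,\xi_i$, the times $U_1,\dots,U_i$, the blocks $h_1,\dots,h_{i-1}$, and checkpoint $j$ of $h_i$. The exit of a block is independent of each of its checkpoints.

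Let $J(N)$ be the number of checkpoints. Define $\psi_j$ as in Section 7, with $h$ in place of $f$. Let $\Lambda(N)$ be the supremum of $\sum_j\psi_j(x)$ over points, outcomes and initial depths.

**Lemma 3.** *Under (8), $cN^a\le J(N)\le N^a$ and $\Lambda(N)\le C$.*

*Proof.* For $N\ge N_*$ we have $J(N)=KJ(N')$. Since $\lambda\ne\theta$,
$$(1-CN^{-\delta})N^{a(1-\theta)}\le K\le N^{a(1-\theta)}.$$
The sum of $N^{-\delta}$ over the nested lengths $N,N^\theta,N^{\theta^2},\dots$ that are at least $N_*$ is small when $N_*$ is large. This proves the bounds on $J$.

For $N<N_*$, $\Lambda(N)$ is bounded because $D^kh$ is. Otherwise fix $x=(t,y)$ with $t$ in stage $q$, noting that the stage boundaries are deterministic. We consider the checkpoints $(i,j)$ in three groups.

*Later checkpoints, $i>q$.* These determine $D^kh(x)$ and contribute nothing.

*Current checkpoints, $i=q$.* These determine the phase containing $t$. Before the recursion they contribute nothing, and during it they contribute at most $\Lambda(N')$ in total.

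After the recursion, the only undetermined part of $h$ consists of wells centered at $c_i+e_i$. Its $D^k$ has squared norm at most $CN^{2-k}$ and is supported on a ball of radius $3\sqrt N$. The exit $e_i$ is still uniform on $[-R',R']^m$. Each of these checkpoints therefore contributes at most $CM(R')^{-m}$.

*Earlier checkpoints, $i<q$.* We first bound the conditional density of the later centers. A sum of $n\ge1$ uniform variables on $[-\ell,\ell]$ has a unimodal density bounded by $C/(\ell\sqrt n)$. The sum of a unimodal density over a progression of step $4R$ is at most its maximum plus $1/(4R)$. Folding adds two such sums. So $c_{i+n}$ has conditional density at most $Cp_n$, where
$$p_n=\ell^{-m}n^{-m/2}+R^{-m}.$$
Also put $p_0=(R')^{-m}$, and let $n=q-i$.

Suppose $t$ is in the initial travel of stage $q$. We claim that the moving center has conditional density at most $Cp_{n-1}$.

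- If $n=1$ or $q=K+1$, the two endpoints are conditionally independent, and each has density at most $Cp_{n-1}$. One of them has weight at least $1/2$, which proves the claim.
- Otherwise put $v=c_q-c_{q-1}$. The pair $(c_{q-1},v)$ has density at most $Cp_{n-1}\ell^{-m}$, supported on $\|v\|_\infty\le\ell$. Integrating over $v$ bounds the density of $c_{q-1}+\alpha v$ by $Cp_{n-1}$. The independent shift $(1-\alpha)e_{q-1}$ preserves this bound.

In this case, then, $\psi_{(i,j)}(x)\le CMp_{n-1}$.

Suppose instead that $t$ is in the rest of stage $q$. Then $D^kh(t,\cdot)$ is the translate by $c_q$ of a random function that is independent of $c_q$ and of the checkpoint. Because of the wait $U_q$, the time $t$ falls in phases 2–5 with probability at most
$$\min(1,4N'/\ell)\le CN^{\theta-\mu}.$$
By Lemma 2(iii) and (12), the expected squared $L^2$ norm of this function is at most $C(M+N^E)$. Hence $\psi_{(i,j)}(x)\le C(M+N^E)p_n$.

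Each stage has at most $N^{a\theta}$ checkpoints, and $\sum_nn^{-m/2}$ converges because $m\ge3$. Adding the three groups gives
$$\Lambda(N)\le\Lambda(N')+CN^{a\theta}\Big[M(R')^{-m}+(M+N^E)\big(\ell^{-m}+KR^{-m}\big)\Big].$$
Both $\ell^{-m}$ and $KR^{-m}$ are at most $(R')^{-m}$, the latter because $K\le N^{1-\theta}$ and $m\rho>1$. The increment is therefore at most
$$C\big(N^{a\theta+2-k+m/2-m\rho\theta}+N^{a\theta+E-m\lambda}+N^{a+E-m\rho}\big).$$
By (8) this is $O(N^{-\delta})$, which has a bounded sum over the nested lengths. ∎

### 8.4 Proof of Theorem 5

The function $t-h$ must be extended to all of $\mathbb R^d$ so that it is bounded below and has no easy stationary points.

Let $b$ be the convolution of $\max(|t|,\|y\|)$ with a smooth radial probability density supported in the ball of radius $1/4$. Then $b$ is nonnegative, convex and 1-Lipschitz, with bounded Hessian. It depends on $y$ only through $\|y\|$ and is nondecreasing in $\|y\|$. It equals $|t|$ where $|t|\ge\|y\|+1$. Since $b(x)\ge\|x\|/\sqrt2$ and $b(0)\le1/4$, convexity gives
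$$\|\nabla b(x)\|\ge\tfrac13\qquad\text{when }\|x\|^2\ge\tfrac12.\tag{13}$$

Take $N$ large, and put $t_0=\kappa R+1$ and $H(t)=9+2t$. Define $f=b-h$, where $h$ is as follows.

- For $t\le-4$, $h=0$.
- On $[-4,-3]$, $h=\alpha W(H(t),y)$.
- On $[-3,t_0]$, $h=W(H(t),y)$.
- On $[t_0,t_0+N]$, $h$ is a block of length $N$ and initial depth $H(t_0)\le4N$, with exit $e$.
- Afterwards $h$ is a well centered at $e$. The growth rate of its depth falls smoothly from 2 to 0 in unit time and then stays at 0.

Then $\nabla f$ is $C_1$-Lipschitz for a constant $C_1$, and $f(0)-\inf f\le8N$. We claim that $\|\nabla f\|$ is at least a constant $c_0>0$ outside
$$Z=\{(t,y):\|y-e\|\le3\sqrt N\}.$$

Off the support of $h$, this is (13). On the support, we take the time intervals in order.

For $t\in[-4,-3]$ we have $\partial_tb=-1$ and $\partial_th\ge0$, so $\partial_tf\le-1$.

For $t\in[-3,t_0]$ and $\|y\|^2\le1/2$, (9) gives $\partial_tf\le-1/2$. For larger $\|y\|$, the vectors $\nabla_yb$ and $-\nabla_yh$ point the same way, so $\|\nabla f\|\ge\|\nabla_yh\|$. Also (9) and (13) give $\|\nabla f\|\ge\frac13-3\|\nabla_yh\|$. Together these yield $\|\nabla f\|\ge1/12$.

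On the support of the block, $b=t$ and Lemma 2(ii) applies. After the block, the support lies in $Z$. This proves the claim.

Now use the checkpoints of the block. For every $x$,
$$\Pr(x\in Z\mid\mathcal F_j)\le C(\sqrt N/R)^m\le\tfrac1{12}.$$
The total credit $\sum_j\psi_j(x)$ is zero before the block, and is bounded within it by Lemma 3. After the block it is at most $CN^aMR^{-m}\le CN^{a\theta}M(R')^{-m}$, which is bounded by (8).

Finally, put $\eta=2C_1\epsilon/c_0$ and $N=C_1/(8\eta^2)$. The function $x\mapsto(\eta^2/C_1)f(x/\eta)$ satisfies Assumption 1, and its $\epsilon$-stationary points lie in $\eta Z$. Gaussian noise of total variance 1 for this function corresponds to noise of variance $v\ge cN^{2-k}$ per coordinate for $f$. Theorem 4 gives
$$T_k(d,\epsilon)\ge cN^{2-k+a}\ge c\,\epsilon^{-(4-2k)-2a}.\qquad∎$$

## 9. Explicit Exponents

Table 1 lists parameters that satisfy the hypotheses of Theorem 5. They are exact decimals, so each row can be verified by hand. They have not been fully optimized.

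| $k$ | $d$ | $\theta$ | $\lambda$ | $\rho$ | $a$ | Slack in (8) | Exponent of $1/\epsilon$ |
|---|---|---|---|---|---|---|---|
| 1 | 4 | 0.888 | 0.98096 | 0.996 | 0.17 | 23, 4, 265 | 2.34 |
| 1 | 5 | 0.845 | 0.9504 | 0.968 | 0.32 | 14, 6, 214 | 2.64 |
| 1 | 6 | 0.825 | 0.92125 | 0.94 | 0.45 | 62, 47, 197 | 2.90 |
| 1 | 7 | 0.815 | 0.89455 | 0.914 | 0.57 | 49, 26, 139 | 3.14 |
| 1 | 8 | 0.805 | 0.86935 | 0.895 | 0.67 | 39, 80, 569 | 3.34 |
| 1 | 9 | 0.8 | 0.848 | 0.878 | 0.76 | 112, 96, 976 | 3.52 |
| 1 | 10 | 0.8 | 0.83 | 0.86 | 0.85 | 120, 40, 1040 | 3.70 |
| 1 | 11 | 0.805 | 0.8167 | 0.84 | 0.94 | 53, 124, 621 | 3.88 |
| 1 | 12 | 0.81 | 0.805 | 0.822 | 1 | 140, 526, 496 | 4 |
| 0 | 9 | 0.76 | 0.9856 | 0.995 | 0.06 | 40, 152, 760 | 4.12 |
| 0 | 20 | 0.8 | 0.799 | 0.81 | 1 | 120, 690, 780 | 6 |

*Table 1. Lower bounds from Theorem 5. The slacks are the right sides minus the left sides of (8), in units of $10^{-4}$, rounded down.*

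Combining the table with Theorems 1–3 and monotonicity in $d$ gives our main result.

**Theorem 6.** *Fix $d$. With noisy gradients,*
$$T_1(d,\epsilon)=\begin{cases}\tilde\Theta(\epsilon^{-2})&\text{if }d\le3,\\ \Omega(\epsilon^{-2.34})&\text{if }d\ge4,\\ \Theta(\epsilon^{-4})&\text{if }d\ge12.\end{cases}$$
*With noisy values,*
$$T_0(d,\epsilon)=\begin{cases}\tilde\Theta(\epsilon^{-4})&\text{if }d\le8,\\ \Omega(\epsilon^{-4.12})&\text{if }d\ge9,\\ \Theta(\epsilon^{-6})&\text{if }d\ge20.\end{cases}$$

The complexity does not jump directly from (1) to (2). With gradients in dimension 4, the exponent lies between 2.34 and 3. With values in dimension 9, it lies between 4.12 and 4.5.

## 10. Conclusion

The way the price of a noisy comparison depends on distance was originally a reason to prefer one line search to another. We have shown that it also governs how many parameters can be optimized for the price of a single check: three with gradients and eight with values. With 12 and 20 parameters respectively, no algorithm improves on stochastic gradient descent by more than a constant factor in the worst case.

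One weakness of these results is that they are asymptotic, and the constants in the lower bound are very small. We also leave open the exact exponents for gradients in dimensions 4 to 11 and for values in dimensions 9 to 19. In particular, 12 and 20 may not be the first dimensions in which the classical rates are optimal.

## References

Akhavan, A., Chzhen, E., Pontil, M., & Tsybakov, A. B. (2024). Gradient-free optimization of highly smooth functions: Improved analysis and a new algorithm. *Journal of Machine Learning Research, 25*.

Aldous, D. (1983). Minimization algorithms and random walk on the $d$-cube. *Annals of Probability, 11*.

Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., & Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming, 199*.

Baxter, J., & Bartlett, P. L. (2000). Reinforcement learning in POMDP's via direct gradient ascent. *ICML*. arXiv:2512.02383.

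Bubeck, S., & Mikulincer, D. (2020). How to trap a gradient flow. *COLT*.

Carmon, Y., Duchi, J. C., Hinder, O., & Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming, 184*.

Chewi, S., Bubeck, S., & Salim, A. (2023). On the complexity of finding stationary points of smooth functions in one dimension. *ALT*.

*Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization.* Preprint, arXiv:2612.42959.

Ghadimi, S., & Lan, G. (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization, 23*.

*Gradient descent is optimal for nonconvex optimization when $d\ge7$.* Preprint, arXiv:2612.39689.

Hollender, A., & Zampetakis, M. (2023). The computational complexity of finding stationary points in non-convex optimization. *COLT*.

Kaufmann, E., Cappé, O., & Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research, 17*.

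Kiefer, J., & Wolfowitz, J. (1952). Stochastic estimation of the maximum of a regression function. *Annals of Mathematical Statistics, 23*.

Vavasis, S. A. (1993). Black-box complexity of local minimization. *SIAM Journal on Optimization, 3*.
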